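# Quantifying Information Equivalence: Sharp Recovery Rates for Rényi Privacy Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Yang, Su, and Wang (2026) proved that the exact Rényi differential privacy (RDP) curve of a pair of output distributions determines its privacy profiles, trade-off functions, and privacy-loss distribution, provided the curve is finite at some order $a>1$. That theorem uses a continuum of orders at infinite precision. We give its sharp quantitative form for every set of orders and every precision. Among pairs with a given bound at order $a$, the worst-case uncertainty in the privacy profile is asymptotic to $\pi\beta/(a\log m)$. Here $m$ is an effective number of reported orders and $\beta=0.280169\ldots$ is Bernstein's constant. The uncertainty is zero exactly when $m=\infty$. In particular, knowing the whole curve to precision $\eta$ leaves uncertainty $\pi\beta/(a\log\log(1/\eta))$. We also treat $\rho$-zero-concentrated and $\varepsilon_0$-pure differential privacy. There, the best choice of $N$ real orders leaves uncertainty $\beta\sqrt{\rho/N}$ and $\beta\varepsilon_0/N$, respectively. For the whole curve in both directions at precision $\eta$, the same formulas hold with $\log(1/\eta)$ in place of $N$. All leading constants are exact.

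## 1 Introduction

Differential privacy (DP) compares the output distributions $P$ and $Q$ of an algorithm on neighboring datasets. The comparison can be recorded as an $(\varepsilon,\delta)$ profile, a trade-off function (Dong et al., 2022), a privacy-loss distribution (PLD), or an RDP curve (Mironov, 2017). Su et al. (2026, Theorem 2.1) show that the first three always determine one another when both directions are kept. They also show that the exact RDP curve determines all three if it is finite at one order above one.

An RDP accountant, however, stores selected orders to finite precision. Uniqueness for the exact curve does not say how much such a report retains. We therefore ask two questions. (1) How accurately does a given set of orders, at a given precision, determine the other privacy notions? (2) How does the answer improve under zero-concentrated DP (zCDP; Bun and Steinke, 2016) or pure DP?

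| Known guarantee | Best $N$ exact orders | Whole curve at precision $\eta$ |
|---|---|---|
| RDP at order $a$, one direction | $\dfrac{\pi\beta}{a\log N}$ | $\dfrac{\pi\beta}{a\log\log(1/\eta)}$ |
| RDP at order $a$, both directions | $\dfrac{\pi\beta}{(2a-1)\log N}$ | $\dfrac{\pi\beta}{(2a-1)\log\log(1/\eta)}$ |
| $\rho$-zCDP | $\beta\sqrt{\rho/N}$ | $\beta\sqrt{\rho/\log(1/\eta)}$ |
| $\varepsilon_0$-DP | $\beta\varepsilon_0/N$ | $\beta\varepsilon_0/\log(1/\eta)$ |

*Table 1. Worst-case uncertainty in the privacy profile, up to a factor $1+o(1)$. The whole curve includes both directions.*

**Our Contributions.** Table 1 summarizes the answers.

- **A sharp equivalence theorem for arbitrary reports.** Theorem 2.1 gives the uncertainty, with its leading constant, uniformly over all sets of orders and all precisions. Its zero-uncertainty case contains the RDP recovery statement of Su et al.
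- **Sharp rates under zCDP and pure DP.** Theorem 3.1 gives the optimal uncertainty for $N$ freely chosen real orders, and for the whole curve at finite precision.
- **Optimal choices of orders.** In every class, equally spaced exact orders in a fixed short interval are asymptotically optimal. The lower bounds already hold for recovering the total variation distance alone.

**Related Work.** The closest result is the equivalence theorem of Su et al. (2026). It builds on transform descriptions of privacy loss by Wang et al. (2019), Zhu et al. (2022), and Chourasia et al. (2025). Optimal conversions from RDP or zCDP *upper bounds* are studied by Asoodeh et al. (2021), Riess et al. (2026), and Chen et al. (2026). Our reports contain the *values* of the divergences, so the uncertainty can tend to zero.

Uniqueness from fractional moments is classical (Lin, 1992; see also Okamura and Otobe, 2023). The sufficiency of the series condition in Theorem 2.1(a) also follows from the standard Blaschke argument, and we do not claim that idea.

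When all orders merge at $1$, a report reduces to ordinary moments of the privacy loss. In that polynomial setting, three rates are known: $1/N$ for bounded support (Kong and Valiant, 2017), $1/\sqrt N$ for sub-Gaussian tails (Rigollet and Weed, 2019), and $1/\log N$ for exponential weights (Freud et al., 1978; Lubinsky, 2007; Bizeul and Klartag, 2025). Ganzburg (2008) relates the constants of weighted polynomial approximation to approximation by entire functions. On the question of precision, McCullagh (1994) exhibited very different distributions with nearly equal moment generating functions. Trefethen (2020) quantified the loss of accuracy in analytic continuation along a strip, which is the source of our double logarithm.

Our proofs borrow three further ideas: the duality between moment matching and approximation of $|t|$ (Lepski et al., 1999; Cai and Low, 2011), Beurling's circular projection, and Hörmander's $\bar\partial$ method. To our knowledge, the formula for arbitrary orders and precision, the sharp lower bounds over all real orders, and the sharp finite-precision constants are new.

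## 2 Quantitative Equivalence under a Finite-Order Bound

For $\varepsilon\in\mathbb R$, let $\delta_{P\|Q}(\varepsilon)=\sup_E\{P(E)-e^\varepsilon Q(E)\}$. We compare two pairs $(P,Q)$ and $(P',Q')$ through

$$d:=\sup_{\varepsilon\in\mathbb R}\big|\delta_{P\|Q}(\varepsilon)-\delta_{P'\|Q'}(\varepsilon)\big|.$$

This distance covers both one-sided profiles, because $\delta_{Q\|P}(\varepsilon)=1-e^\varepsilon+e^\varepsilon\delta_{P\|Q}(-\varepsilon)$. It also equals the uniform distance between the trade-off functions $T_{Q,P}$ and $T_{Q',P'}$, by the conjugacy relations

$$\delta_{P\|Q}(\varepsilon)=\sup_{0\le u\le1}\{1-e^\varepsilon u-T_{Q,P}(u)\},\qquad T_{Q,P}(u)=\sup_{\varepsilon\in\mathbb R}\{1-e^\varepsilon u-\delta_{P\|Q}(\varepsilon)\}.$$

Thus $d=0$ exactly when the profiles, trade-off functions, and PLDs agree.

We index the two directions of RDP by $\mathcal O=\mathbb R\setminus[0,1]$, setting

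$$\mathsf D(\alpha)=D_\alpha(P\|Q)\quad(\alpha>1),\qquad \mathsf D(\alpha)=D_{1-\alpha}(Q\|P)\quad(\alpha<0).$$

For a class $\mathcal C$ of pairs, a set $A\subset\mathcal O$, and $0\le\eta\le1/e$, define the *uncertainty*

$$\Delta_{\mathcal C}(A,\eta):=\sup\big\{d:\ (P,Q),(P',Q')\in\mathcal C,\ \ |\mathsf D(\alpha)-\mathsf D'(\alpha)|\le\eta\text{ for all }\alpha\in A\big\}.$$

Here $\mathsf D'$ refers to $(P',Q')$, and two infinite values count as equal. For $\eta=0$, this is the worst-case amount by which the best valid conversion of the report overstates $\delta$.

Bernstein's constant is

$$\beta:=\inf\Big\{\sup_{t\in\mathbb R}\big||t|-g(t)\big|:\ g\text{ entire of exponential type at most }1\Big\}.\tag{2.1}$$

Its value is $0.280169\ldots$ (Varga and Carpenter, 1985; see Ganzburg, 2008, for the description by entire functions).

Fix $a>1$, $b\le0$, and $R>0$. Let $\mathcal R$ be the class of pairs with $\mathsf D(a)\le R$ and, if $b<0$, also $\mathsf D(b)\le R$. The choice $b=0$ gives the one-sided hypothesis of Su et al. The choice $b=1-a$ gives an $(a,R)$-RDP guarantee in both directions. Put

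$$w=a-b,\qquad S(z)=\sin\frac{\pi(z-b)}{w}.$$

The *effective number of orders* is

$$m(A,\eta):=\inf\Big\{\sum_js_j:\ \prod_j\frac{|S(\alpha)-s_j|}{S(\alpha)+s_j}\le\eta\ \text{ for all }\alpha\in A\cap(b,a)\Big\}.\tag{2.2}$$

The infimum is over finite or countable summable lists of numbers $s_j\in(0,1]$, with repetitions allowed and $\inf\emptyset=\infty$. We call a list satisfying the constraint *admissible*.

**Theorem 2.1 (Sharp information equivalence).** *Let $A\subset\mathcal O$ and $0\le\eta\le1/e$.*

*(a) $\Delta_{\mathcal R}(A,\eta)=0$ if and only if $m(A,\eta)=\infty$. This happens exactly when $\eta=0$ and $\sum_{\alpha\in A\cap(b,a)}S(\alpha)=\infty$.*

*(b) As $m(A,\eta)\to\infty$ through finite values,*

$$\Delta_{\mathcal R}(A,\eta)=\frac{\pi\beta+o(1)}{w\log m(A,\eta)}.$$

*For fixed $a,b,R$, the $o(1)$ term is uniform in $A$ and $\eta$.*

**Remark.** Suppose two pairs have the same RDP curve, finite at $a$. Part (a), with $b=0$ and $A=(1,a)$, gives $d=0$. This is the recovery statement of Su et al.

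**Corollary 2.2 (Number of orders versus precision).** *Let $n=\min\{N,\log(1/\eta)\}$, where either $N=\infty$ (no restriction on $A$) or $\eta=0$ is allowed, but not both. As $n\to\infty$,*

$$\inf_{|A|\le N}\Delta_{\mathcal R}(A,\eta)\sim\frac{\pi\beta}{w\log n}.$$

*This is attained asymptotically by $\lfloor n\rfloor$ equally spaced orders spanning any fixed nondegenerate compact interval in $(1,a)$.*

Reaching uncertainty $\gamma$ therefore requires $\exp\{(\pi\beta+o(1))/(w\gamma)\}$ orders. It also requires that many digits per order, and these amounts suffice.

**Example 2.3 (Orders approaching the certified order).** Take $a=2$, $b=0$, and $\alpha_k=2-k^{-\theta}$ for $k\ge2$, where $\theta>0$. The exact values at these orders determine the privacy profile throughout $\mathcal R$ if and only if $\theta\le1$. By (A.3) below, the first $N$ values leave uncertainty asymptotic to

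$$\frac{\pi\beta}{2(1-\theta)\log N}\quad(\theta<1),\qquad \frac{\pi\beta}{2\log\log N}\quad(\theta=1).$$

**Scope of the theorem.** The pairs in the lower bound are mutually absolutely continuous and are separated at $\varepsilon=0$. Their reported values are finite on $[b,a]\cap\mathcal O$. Orders outside $[b,a]$ do not help in the worst case, since the class allows those divergences to be infinite. When $b<0$, exchanging $P$ and $Q$ gives the same upper bound for $\delta_{Q\|P}$ and $T_{P,Q}$. The proofs are in Appendix A.

## 3 Recovery under zCDP and Pure DP

Stronger guarantees make every order finite and improve the rates. Let $\mathcal Z_\rho$ consist of the pairs with $D_\alpha(P\|Q),D_\alpha(Q\|P)\le\rho\alpha$ for all $\alpha>1$. Let $\mathcal P_{\varepsilon_0}$ consist of the pairs with $e^{-\varepsilon_0}Q\le P\le e^{\varepsilon_0}Q$.

**Theorem 3.1 (Sharp recovery under zCDP and pure DP).** *Fix $\rho,\varepsilon_0>0$.*

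*(a) As $N\to\infty$,*

$$\inf_{|A|\le N}\Delta_{\mathcal Z_\rho}(A,0)\sim\beta\sqrt{\frac\rho N},\qquad \inf_{|A|\le N}\Delta_{\mathcal P_{\varepsilon_0}}(A,0)\sim\frac{\beta\varepsilon_0}{N}.$$

*Any $N$ distinct orders attain these asymptotics if their largest absolute value is $o(\sqrt N)$ in the first case and $o(N)$ in the second.*

*(b) As $\eta\downarrow0$,*

$$\Delta_{\mathcal Z_\rho}(\mathcal O,\eta)\sim\beta\sqrt{\frac{\rho}{\log(1/\eta)}},\qquad \Delta_{\mathcal P_{\varepsilon_0}}(\mathcal O,\eta)\sim\frac{\beta\varepsilon_0}{\log(1/\eta)}.$$

**Remark.** The lower bounds in (a) allow arbitrarily large or clustered orders in either direction. Comparing (a) with (b), the whole curve at precision $e^{-N}$ leaves asymptotically the same uncertainty as the best $N$ exact orders.

**Why one constant appears throughout.** In each class, the report determines the characteristic function of the privacy loss accurately up to some frequency $\sigma$. The privacy profile is the expectation of a function with one corner. The frequencies beyond $\sigma$ can change that expectation by $\beta/\sigma$, to first order. The main work is to identify $\sigma$. Appendix B does so for Theorem 3.1.

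## 4 Discussion and Limitations

The RDP curve is equivalent to the other exact privacy notions, but recovering them from it is severely ill-conditioned. Under a finite-order bound, the number of digits needed is exponential in the inverse error. It is quadratic under zCDP and linear under pure DP.

Our rates concern additive error in the worst case over a class. A particular mechanism, or the far tail of a profile, may be easier to recover. We do not give explicit thresholds for the asymptotics. For zCDP and pure DP, we do not determine the constant when the number of orders and the precision are limited simultaneously. As in Su et al., the report describes one fixed pair, rather than a maximum over neighboring datasets.

## Appendix A: Proofs for Section 2

Write $z=x+iy$. Throughout, $\kappa\in(0,\beta/3)$ is a small fixed number that is sent to zero at the end. Constants $c,C>0$ may depend on $\kappa$ and on the class, but never on $A$, $\eta$, $\sigma$, or the pairs.

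Every pair in our classes has $P\ll Q$. Let $L=\log(dP/dQ)$ and $M(z)=\mathbb E_Pe^{(z-1)L}$. Then $M(1)=1$, $M(0)\le1$, and $|M(z)|\le M(x)$. With $\ell(\alpha)=\operatorname{dist}(\alpha,[0,1])\le|\alpha-1|$, we have

$$M(\alpha)=e^{\ell(\alpha)\mathsf D(\alpha)}\ge1$$

for $\alpha>1$, and also for $\alpha<0$ when $Q\ll P$. For two pairs with transforms $M_1,M_2$, put $F=M_1-M_2$. At such orders, when both values are finite, the mean value theorem gives

$$\ell\min(M_1,M_2)\,|\mathsf D_1-\mathsf D_2|\le|F|\le\ell\max(M_1,M_2)\,|\mathsf D_1-\mathsf D_2|.\tag{A.1}$$

The *transform* of a function $h$ means $\int e^{zt}h(t)\,dt$, and $\hat h(y)$ is its value at $z=iy$. The same notation applies to measures.

### A.1 Proof of Lemma A.1

**Lemma A.1 (Sharp smoothing inequality).** *Suppose two pairs have $\mathbb E_P|L|<\infty$. If $\sigma\ge2$ and $|F(1+iy)|\le\sigma^{-4}|y|$ for $|y|\le\sigma$, then $d\le\beta/\sigma+C/\sigma^2$.*

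*Proof.* We have $\delta_{P\|Q}(\varepsilon)=\mathbb E_Pk(L-\varepsilon)$, where $k(t)=(1-e^{-t})_+$. Let $\nu$ be the difference of the two laws of $L-\varepsilon$. It has total mass zero and total variation norm at most $2$, and $|\hat\nu(y)|=|F(1+iy)|$. We must bound $\int k\,d\nu$.

Fix a Schwartz function $\omega$ with $0\le\omega\le1$, $\omega(0)=1$, and spectrum in $[-1,1]$. Write $k=\frac12|t|\omega+r$.

Choose $g$ in (2.1) with error at most $\beta+1/\sigma$, and put

$$G(t)=\frac{\omega(t)\,g((\sigma-1)t)}{2(\sigma-1)}.$$

Then $\|G\|_1\le C$, and $G$ has spectrum in $[-\sigma,\sigma]$ by the Paley–Wiener theorem. Therefore

$$\Big|\int\tfrac12|t|\omega\,d\nu\Big|\le\frac{\beta+1/\sigma}{\sigma-1}+C\int_{-\sigma}^\sigma|\hat\nu|\le\frac\beta\sigma+\frac C{\sigma^2}.$$

The derivative jumps of $k$ and $\frac12|t|\omega$ at zero cancel. Hence $r'$ is continuous, and it is smooth with integrable derivatives on each closed half-line. Two integrations by parts give $|\widehat{r'}(y)|\le C/(1+y^2)$.

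Finally, $\int r\,d\nu=\int r'(t)\,\nu((t,\infty))\,dt$, and the Fourier transform of $\nu((t,\infty))$ is $\hat\nu(y)/(iy)$. Plancherel's theorem gives

$$\Big|\int r\,d\nu\Big|\le C\int\frac{|\hat\nu(y)|}{|y|(1+y^2)}\,dy\le\frac C{\sigma^2}.\qquad\square$$

### A.2 Proof of Lemma A.2

**Lemma A.2 (A high-frequency perturbation).** *There are real smooth functions $\psi_\sigma$, supported in $[-\kappa,\kappa]$ and with transforms $\Psi_\sigma$, such that as $\sigma\to\infty$:*

1. *$\|\psi_\sigma\|_1\le2$, $\int(\psi_\sigma)_+\to1$, $\int t^2|\psi_\sigma|\to0$, and $\|\psi_\sigma'\|_1\le C\sigma$;*
2. *$\liminf\sigma\int(e^t-1)_+\psi_\sigma\ge\beta-\kappa$;*
3. *$|\Psi_\sigma(z)|\le2e^{\kappa|x|}$ everywhere, and for every $k$, $|\Psi_\sigma(z)|\le C_k\sigma^{-k}e^{\kappa|x|}$ when $|y|\le(1-\kappa/4)\sigma$.*

*Proof.* Let $\mathcal V$ be the space of real Schwartz functions whose Fourier transforms have compact support disjoint from $[-1,1]$. Suppose that $\int|t|\psi\le(\beta-\kappa)\|\psi\|_1$ for all $\psi\in\mathcal V$. By the Hahn–Banach theorem, there is a function $e_0$ with $\|e_0\|_\infty\le\beta-\kappa$ such that $|t|-e_0$ annihilates $\mathcal V$. Its spectrum then lies in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, it agrees almost everywhere with an entire function of exponential type at most $1$. This contradicts (2.1).

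Thus some $\psi\in\mathcal V$ has $\|\psi\|_1=2$ and $\int|t|\psi\ge2(\beta-\kappa)$. Since $\int\psi=\int t\psi=0$, we get $\int\psi_+=1$ and $\int t_+\psi\ge\beta-\kappa$.

Let $\omega_0$ be a smooth cutoff with values in $[0,1]$, supported in $[-\kappa,\kappa]$ and equal to $1$ near zero. Set $\psi_\sigma(t)=\sigma\psi(\sigma t)\omega_0(t)$. Rescaling and dominated convergence give properties 1 and 2. The first bound in property 3 is immediate.

The transform $X$ of $\omega_0$ satisfies $|X(z)|\le C_k(1+|z|)^{-k}e^{\kappa|x|}$ for every $k$, and

$$\Psi_\sigma(z)=\frac1{2\pi}\int_{|\xi|\ge\sigma}\hat\psi(\xi/\sigma)X(z-i\xi)\,d\xi.$$

In the stated range of $y$ we have $|z-i\xi|\ge\kappa\sigma/4$. This proves the second bound. $\square$

### A.3 Proof of Lemma A.3

**Lemma A.3 (From perturbations to pairs).** *Fix a positive measure $\lambda$ with $\int(1+e^t)\,d\lambda<\infty$. Let $\nu=\psi_\sigma+h$, where $h$ is real and*

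$$\int(1+e^t)|h|\le C\sigma^{-2},\qquad\int\nu=\int e^t\nu=0.$$

*For large $\sigma$ there are $c_\sigma\to\kappa$ and $t_\sigma\to0$ such that*

$$Q_\pm=(1-\kappa)\nu_\pm(t)\,dt+\lambda/\sigma+c_\sigma\boldsymbol\delta_{t_\sigma},\qquad P_\pm=e^tQ_\pm$$

*are probability measures. Here $\nu_\pm$ are the positive and negative parts of $\nu$, and $\boldsymbol\delta_t$ is a unit point mass. Moreover,*

$$\delta_{P_+\|Q_+}(0)-\delta_{P_-\|Q_-}(0)\ge(\beta-3\kappa)/\sigma.$$

*The limits and the threshold for $\sigma$ are uniform in $h$.*

*Proof.* The integrals $\int\nu_\pm$ and $\int e^t\nu_\pm$ do not depend on the sign, and both tend to $1$ by Lemma A.2. The two normalizations therefore prescribe values of $c_\sigma$ and $c_\sigma e^{t_\sigma}$ that do not depend on the sign and tend to $\kappa$.

The difference of the profiles at zero is $(1-\kappa)\int(e^t-1)_+\nu$. By Lemma A.2, this is at least $((1-\kappa)(\beta-\kappa)-o(1))/\sigma$. $\square$

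For these pairs, $M_\pm(z)=\int e^{zt}dQ_\pm$. Wherever both are finite, $M_+-M_-$ is $1-\kappa$ times the transform of $\nu$.

### A.4 Proof of Lemma A.4

**Lemma A.4 (Propagation of smallness from an arbitrary set).** *Let $f$ be holomorphic on $b<x<a$, with $|f|\le1$ there and $|f|\le\eta$ on $A\cap(b,a)$. Then*

$$|f(z)|\le\exp\Big\{-\frac{m(A,\eta)}{200}\cdot\frac{S(x)}{\cosh(\pi y/w)}\Big\}.$$

*Proof.* Map the strip onto the right half-plane by $\zeta=\tan(\pi(z-b)/(2w))$. Real orders become positive numbers, and

$$s(\zeta):=\frac{2\operatorname{Re}\zeta}{1+|\zeta|^2}=\frac{S(x)}{\cosh(\pi y/w)}.$$

Fix $\zeta_0$ with $f(\zeta_0)\ne0$, and put $\Lambda=-\log|f(\zeta_0)|/s(\zeta_0)$. It suffices to construct an admissible list with sum at most $200\Lambda$.

The Blaschke factorization gives

$$-\log|f(\zeta)|=\sum_vG(\zeta,v)+h(\zeta),\qquad G(\zeta,v)=\log\Big|\frac{\zeta+\bar v}{\zeta-v}\Big|,$$

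where $v$ runs over the zeros with multiplicity and $h\ge0$ is harmonic. We have

$$G\ge\tfrac12(1-e^{-2G})=\frac{2\operatorname{Re}\zeta\operatorname{Re}v}{|\zeta+\bar v|^2}\ge\tfrac12s(\zeta)s(v).$$

Evaluating at $\zeta_0$ gives $\sum_vs(v)\le2\Lambda$. Harnack's inequality gives $\frac12s(\zeta)h(1)\le h(\zeta)\le2h(1)/s(\zeta)$. Hence $h(r)\le4\Lambda/s(r)$ for $r>0$.

Call a zero *near* if $\operatorname{Re}v\ge|v|/2$, and *far* otherwise. For a far zero, $|r-v|^2\ge(r^2+|v|^2)/2$, so

$$G(r,v)\le\frac{2r\operatorname{Re}v}{|r-v|^2}\le\frac{2r\,s(v)(1+|v|^2)}{r^2+|v|^2}\le\frac{4s(v)}{s(r)}.$$

Together, $h$ and the far zeros contribute at most $12\Lambda/s(r)$ to $-\log|f(r)|$. For a near zero, $s(|v|)\le2s(v)$ and

$$\frac{|s(r)-s(|v|)|}{s(r)+s(|v|)}=\frac{\big|r-|v|\big|}{r+|v|}\cdot\frac{\big|1-r|v|\big|}{1+r|v|}\le e^{-G(r,v)}.\tag{A.2}$$

Put two copies of $s(|v|)$ in the list for each near zero. Their sum is at most $8\Lambda$. If $\eta=0$, every reported order in $(b,a)$ is a near zero, and the list is admissible.

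Otherwise let $K=\log(1/\eta)\ge1$. Add $\lceil K\rceil$ copies of each $2^{-k}\le48\Lambda/K$, $k\ge0$. This adds at most $192\Lambda$ to the sum. Let $r$ correspond to a reported order.

- If $s(r)>24\Lambda/K$, the near zeros contribute at least $K/2$ to $-\log|f(r)|$. By (A.2), the product in (2.2) is at most $e^{-K}$.
- If $s(r)\le24\Lambda/K$, some added number lies in $[s(r),2s(r))$. Its copies make the product at most $3^{-K}$.

The list is admissible in both cases. $\square$

### A.5 Proof of Theorem 2.1

For a summable list, the product in (2.2) vanishes at $\alpha$ exactly when $S(\alpha)$ is in the list. Since $S$ is at most two-to-one on $(b,a)$,

$$\tfrac12\sum_{\alpha\in A\cap(b,a)}S(\alpha)\le m(A,0)\le\sum_{\alpha\in A\cap(b,a)}S(\alpha).\tag{A.3}$$

For $\eta>0$, the list with $\lceil\log(1/\eta)\rceil$ copies of each $2^{-k}$, $k\ge0$, is admissible. Consequently,

$$m(A,\eta)\le\min\{|A|,\,2\lceil\log(1/\eta)\rceil\}.\tag{A.4}$$

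These bounds prove the second sentence of part (a).

Write $m=m(A,\eta)$. We show that for $\sigma\ge\sigma_0(\kappa,a,b,R)$,

$$m\ge e^{(1+\kappa)\pi\sigma/w}\quad\Longrightarrow\quad\Delta_{\mathcal R}(A,\eta)\le(\beta+\kappa)/\sigma,\tag{A.5}$$

$$m\le e^{(1-\kappa)\pi\sigma/w}\quad\Longrightarrow\quad\Delta_{\mathcal R}(A,\eta)\ge(\beta-3\kappa)/\sigma.\tag{A.6}$$

Taking $\sigma$ large then gives the rest of part (a). Choosing $\sigma$ for equality in each hypothesis and letting $\kappa\downarrow0$ gives part (b).

**Upper bound.** For two pairs in $\mathcal R$, the function $F$ is holomorphic and bounded by $C$ on $b<x<a$, and $F(1)=0$. If their reports agree within $\eta$, then (A.1) shows that $F(z)/(C(z-1))$ satisfies Lemma A.4 for a suitable $C$. Hence

$$|F(1+iy)|\le C|y|\exp\{-cme^{-\pi|y|/w}\}.$$

Under the hypothesis of (A.5), this is at most $\sigma^{-4}|y|$ for $|y|\le\sigma$. Lemma A.1 proves (A.5).

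**Lower bound.** Put $m_1=e^{(1-\kappa)\pi\sigma/w}+3$. Choose an admissible list with sum at most $m+1$. Append $S(1)$, and also $S(0)$ if $b<0$. The sum is now at most $m_1$. Define

$$E(z)=\Big(\frac{S(z)}{S(z)+m_1}\Big)^3\prod_j\frac{S(z)-s_j}{S(z)+s_j}.$$

On the closed strip we have

$$\operatorname{Re}S\ge0,\qquad |S|\ge\sinh(\pi|y|/w),\qquad |S'|\le C(1+|S|),$$

and $S$ vanishes only at $a$ and $b$. Each factor of $E$ has modulus at most $1$. Thus $E$ is holomorphic in the strip and continuous on its closure, with $E(a)=E(b)=0$.

Since $|S+s|\ge\max(|S|,s)$ for $s>0$, telescoping and the product rule give

$$|E-1|\le\min\Big\{2,\frac{5m_1}{|S|}\Big\},\qquad\Big|\frac{dE}{dS}\Big|\le\frac{3m_1|S|^2}{|S+m_1|^4}+\frac{2m_1|S|}{|S+m_1|^3}\le\frac{5m_1}{|S+m_1|^2}.$$

It follows that $E$ is Lipschitz on each vertical line of the closed strip, with

$$|E-1|+|E'|\le C\min\{1,m_1e^{-\pi|y|/w}\}.\tag{A.7}$$

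Let $H=\Psi_\sigma(E-1)$. For $|y|\le(1-\kappa/2)\sigma$, Lemma A.2 and Cauchy's estimate make $\Psi_\sigma$ and $\Psi_\sigma'$ smaller than any fixed power of $1/\sigma$. For larger $|y|$ they are bounded, and (A.7) is exponentially small. Therefore

$$\|H(x+i\cdot)\|_2+\|H'(x+i\cdot)\|_2\le C\sigma^{-2}\qquad(b\le x\le a).$$

Define

$$h(t)=\frac1{2\pi}\int H(x+iy)e^{-(x+iy)t}\,dy.\tag{A.8}$$

By Cauchy's theorem, this does not depend on $x\in[b,a]$. It is real because $H(\bar z)=\overline{H(z)}$. Plancherel's theorem bounds the $L^2$ norms of $e^{xt}h$ and $te^{xt}h$, so Cauchy–Schwarz gives

$$\int(e^{at}+e^{bt})|h|\le C\sigma^{-2}.$$

By Fourier inversion, $\nu=\psi_\sigma+h$ has transform $\Psi_\sigma E$ on the closed strip. This transform vanishes at $0$ and $1$. Apply Lemma A.3 with

$$\lambda(dt)=\frac{dt}{(1+t^2)(e^{at}+e^{bt})}.$$

Both $M_\pm(a)$ and $M_\pm(b)$ tend to $1$, so the two pairs lie in $\mathcal R$ for large $\sigma$.

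It remains to compare their reports. At orders outside $[b,a]$, both values are infinite because of $\lambda$. At the endpoints they agree, because $E$ vanishes there. For $\alpha\in A\cap(b,a)$, admissibility and the appended factors give $|E(\alpha)|\le C\eta\,\ell(\alpha)$. Since $M_\pm(\alpha)\ge1$, (A.1) gives

$$|\mathsf D_+(\alpha)-\mathsf D_-(\alpha)|\le C\eta|\Psi_\sigma(\alpha)|\le\eta$$

for large $\sigma$. Lemma A.3 now proves (A.6). $\square$

### A.6 Proof of Corollary 2.2

By (A.4), every allowed $A$ has $m(A,\eta)\le4n$. The lower bound follows from (A.6).

Now take the equally spaced orders, and let constants also depend on the interval. A fixed fraction of the orders lie in a compact subinterval where $S'\ne0$. Hence at least $cn$ of their $S$-values lie in $[c,1]$ and are $c/n$-separated.

Consider an admissible list with sum $m'$. At most $2m'/c$ of its entries exceed $c/2$. Either $2m'/c\ge cn$, or one of the separated values is at distance at least $c/(2n)$ from all those entries.

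In the second case, evaluate (2.2) at that value. Each entry above $c/2$ contributes a factor of at least $c/(4n)$. Each other entry $s_j$ contributes at least $e^{-3s_j/c}$. Thus $n\le\log(1/\eta)\le Cm'\log n$.

In both cases $m'\ge n/(C\log n)$. Therefore $\log m(A,\eta)\sim\log n$, and Theorem 2.1(b) applies. $\square$

## Appendix B: Proofs for Section 3

We treat the two classes together. Put $(p,\varrho)=(2,\rho)$ for zCDP and $(p,\varrho)=(1,\varepsilon_0)$ for pure DP, and assume $\kappa<\varrho/6$. For mutually absolutely continuous pairs, membership in $\mathcal Z_\rho$ means

$$M(x)\le e^{\rho x(x-1)}\qquad(x\in\mathcal O).\tag{B.1}$$

### B.1 Proof of Lemma B.1

**Lemma B.1 (Extremal weights).** *For $p\in\{1,2\}$ there are subharmonic functions $u_\alpha$ ($\alpha\in\mathbb R$) and $u_*$ on $\mathbb C$ with the following properties.*

1. *Each function is at most $|x|^p$ everywhere and is nonnegative for $|y|\ge1$.*
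2. *The functions $u_\alpha-\log|z-\alpha|$ and $u_*$ are continuous.*
3. *The function $u_*-(|x|^p-1)$ is nonnegative, and it tends to zero as $y\to0$, uniformly in $x$.*
4. *The function $u_0-\log|z|$ is harmonic on a domain $\Omega$, and $u_0=|x|^p$ on $\partial\Omega$. Also, $u_0-|x|^p$ is bounded for $|z|\ge1$.*
5. *The function $u_*$ is harmonic on a domain $\Omega_*$, and $u_*=|x|^p$ on $\partial\Omega_*\setminus\mathbb R$.*
6. *For $0\le\theta<1$, both $u_0(i\theta)$ and $u_*(i\theta)$ are negative.*

*For $p=2$, $\Omega$ is the unit disc and $\Omega_*=\{0<y<1\}$. For $p=1$, $\Omega=\mathbb C\setminus\{iy:|y|\ge1\}$ and $\Omega_*=\Omega\cap\{y>0\}$.*

*Proof.* **The case $p=2$.** Take

$$u_\alpha=x^2+\Big(\log|z-\alpha|+\frac{1-|z-\alpha|^2}2\Big)\mathbf 1_{\{|z-\alpha|<1\}},\qquad u_*=x^2-(1-|y|)_+^2.$$

The first function is harmonic in the punctured disc and is $C^1$ across its boundary. The second is harmonic for $0<|y|<1$, is $C^1$ across $|y|=1$, and has a convex corner at $y=0$. All six properties follow directly.

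**The function $u_\alpha$ for $p=1$ and $|\alpha|\ge1$.** By reflection, assume $\alpha\ge1$. Take

$$u_\alpha=|x|-\mathbf 1_{\{x>0\}}\log\Big|\frac{z+\alpha}{z-\alpha}\Big|\le|x|.$$

The jump of $\partial_xu_\alpha$ across the imaginary axis is $2-2\alpha/(\alpha^2+y^2)\ge0$, so $u_\alpha$ is subharmonic. For $x>0$ and $|y|\ge1$, the logarithm equals $\int_{\alpha-x}^{\alpha+x}t/(t^2+y^2)\,dt\le x$. This gives nonnegativity.

**The function $u_\alpha$ for $p=1$ and $|\alpha|<1$.** Put $s=\sqrt{1-\alpha^2}$. Off the rays $\{iy:|y|\ge s\}$, let $q=\sqrt{z^2+s^2}$ with $\operatorname{Re}q>0$. The map $z\mapsto z+q$ takes this domain conformally onto the right half-plane and sends $\alpha$ to $1+\alpha$. Define

$$u_\alpha=\operatorname{Re}q+\log\Big|\frac{z+q-1-\alpha}{z+q+1+\alpha}\Big|.$$

This extends continuously by zero to the rays. Elsewhere it is harmonic, apart from its logarithmic pole at $\alpha$. Differentiation gives

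$$B:=\partial_xu_\alpha-i\partial_yu_\alpha=\frac{q-\alpha z}{z-\alpha q},\qquad z^2(B^2-1)=(1+\alpha B)^2.\tag{B.2}$$

On the right and left sides of the rays, $q/z$ tends to $+\sqrt{1-s^2/y^2}$ and $-\sqrt{1-s^2/y^2}$, respectively. The map $k\mapsto(k-\alpha)/(1-\alpha k)$ is increasing on $[-1,1]$. So the jump of $\partial_xu_\alpha$ is nonnegative. The tips of the rays are removable by continuity, and hence $u_\alpha$ is subharmonic.

For $z=iy$ with $0<y<s$, (B.2) gives $\partial_yu_\alpha=s^2qy/|z-\alpha q|^2>0$. As $u_\alpha$ is even in $y$, it is negative between the rays. Also $0\le\operatorname{Re}q-|x|\le s$, so $u_\alpha-|x|$ is bounded above. The maximum principle in each half-plane gives $u_\alpha\le|x|$. The same two-sided bound on $\operatorname{Re}q$ shows that $u_0-|x|$ is bounded for $|z|\ge1$.

If $B=i\xi$ is purely imaginary, (B.2) gives $z=\pm i(1+i\alpha\xi)/\sqrt{1+\xi^2}$, and so $|y|\le1$. Thus $\partial_xu_\alpha$ has no zero where $|y|>1$ and $x\ne0$. It tends to $\pm1$ as $x\to\pm\infty$, so it has the sign of $x$ there. Since $u_\alpha$ vanishes on the rays, it is nonnegative for $|y|\ge1$.

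**The function $u_*$ for $p=1$.** In the first quadrant set

$$u_*=x-1+\frac2\pi\operatorname{Im}\big[z\operatorname{arsinh}(1/z)+\operatorname{arsinh}z\big],$$

using principal branches. Extend it continuously, and evenly in both $x$ and $y$. It equals $|x|-1$ on the real axis and zero on $\{iy:|y|\ge1\}$. In the first quadrant,

$$\partial_xu_*=1+\tfrac2\pi\operatorname{Im}\operatorname{arsinh}(1/z)\in(0,1),$$

$$0<\partial_yu_*=\tfrac2\pi\operatorname{Re}\operatorname{arsinh}(1/z)\le\tfrac2\pi\log(1+2/y).$$

On the segment $(0,i)$, the limits are $\partial_xu_*=0$ and $\partial_yu_*>0$. So $u_*$ is harmonic across this segment and increases along it from $-1$ to $0$. The other derivative jumps across the axes are nonnegative, so $u_*$ is subharmonic. Integrating the two derivative bounds gives properties 1 and 3. $\square$

### B.2 Proof of Theorem 3.1: Upper Bounds

Put $r=\varrho+\kappa$. In either class, $M(1+x)\le Ce^{r|x|^p}$. Consider two pairs whose reports agree within $\eta$. By (A.1) and $F(1)=0$, the entire function $f(z)=F(1+z)/(Cz)$ satisfies, for a suitable $C$,

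$$|f(z)|\le e^{r|x|^p},\qquad|f(\alpha-1)|\le\eta e^{r|\alpha-1|^p}\quad(\alpha\in A).$$

Let $n=N$ in part (a) and $n=\log(1/\eta)$ in part (b). Set

$$\tau=(n/r)^{1/p},\qquad V(z)=n^{-1}\log|f(\tau z)|\le|x|^p.$$

We claim that, for large $n$,

$$V(i\theta)\le-c\qquad(0<\theta\le1-\kappa).\tag{B.3}$$

Given the claim, conjugate symmetry yields $|F(1+iy)|\le C|y|e^{-cn}$ for $|y|\le\sigma:=(1-\kappa)\tau$. Lemma A.1 then gives $d\le(\beta+o(1))/\sigma$. Letting $\kappa\downarrow0$ proves the upper bounds.

In part (a), take orders $\alpha_1,\dots,\alpha_N$ as in the statement. The points $z_j=(\alpha_j-1)/\tau$ tend to zero uniformly. The function

$$V(z)-\frac1N\sum_j\log|z-z_j|-\big(u_0(z)-\log|z|\big)$$

is subharmonic and bounded above on $\Omega$, and it is at most $o(1)$ on $\partial\Omega$. By the maximum principle, it is at most $o(1)$ throughout $\Omega$. Uniformly for $0<\theta\le1-\kappa$, this gives

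$$e^{V(i\theta)}\le(\theta+o(1))\,e^{u_0(i\theta)-\log\theta+o(1)}=e^{u_0(i\theta)}+o(1).$$

Property 6 of Lemma B.1 proves (B.3).

In part (b), $V-u_*$ is subharmonic and at most $1$ on $\Omega_*$. It is at most $0$ on the boundary outside the real segment $[-1/\tau,0]$. Comparing it with the harmonic measure of that segment in the upper half-plane gives

$$V(i\theta)\le u_*(i\theta)+\frac1\pi\arctan\frac1{\tau\theta}.$$

The last term is at most $1/2$, and $u_*(0)=-1$. So the right side is at most $-1/4$ on a fixed interval $(0,\theta_0]$. On $[\theta_0,1-\kappa]$, the last term tends uniformly to zero and $u_*(i\theta)$ is negative. This proves (B.3). $\square$

### B.3 Proof of Theorem 3.1: Lower Bounds

We use the one-variable case of Hörmander (1990, Theorem 4.4.2). If $\Theta$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-2\Theta}<\infty$, then $\bar\partial U=g$ has a solution with

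$$\int|U|^2e^{-2\Theta}(1+|z|^2)^{-2}\le C_0\int|g|^2e^{-2\Theta}.\tag{B.4}$$

Here $C_0$ is absolute and the integrals are with respect to area.

**Choice of weight.** Put $v=\varrho-5\kappa$ and $v_1=\varrho-\kappa$. Let $n=N$ in part (a) and $n=(1+\kappa)\log(1/\eta)$ in part (b). Set $\tau=(n/v)^{1/p}$ and $\sigma=\tau/(1-\kappa)$. Define

$$\varphi(z)=u_0(z/\tau)+u_{1/\tau}(z/\tau)+\begin{cases}\sum_{\alpha\in A}u_{\alpha/\tau}(z/\tau)&\text{in part (a)},\\ n\,u_*(z/\tau)&\text{in part (b)}.\end{cases}$$

In part (a), $A$ is an arbitrary set of at most $N$ orders. For large $n$, Lemma B.1 gives $\varphi\le(v+\kappa)|x|^p$ everywhere and $\varphi\ge0$ for $|y|\ge\tau$. In part (b), property 3 also gives

$$\varphi(z)\le(v+\kappa)|x|^p-\log(1/\eta)\qquad(|y|\le2).\tag{B.5}$$

**Correcting the perturbation.** Let $\chi(y)\in[0,1]$ be a smooth cutoff with $|\chi'|\le2$, equal to $0$ for $|y|\le\tau$ and to $1$ for $|y|\ge\tau+1$. Apply (B.4) with $g=\Psi_\sigma\bar\partial\chi$ and $\Theta=\varphi+2\kappa|x|$. By Lemma A.2 with $k=15$, the right side is at most $C\sigma^{-30}$.

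The function $F_0=\chi\Psi_\sigma-U$ is entire, and it equals $-U$ for $|y|<\tau$. The weight $e^{-2\Theta}$ is not integrable near a logarithmic pole of $\varphi$. Hence $F_0$ vanishes at $0$ and $1$, and in part (a) it also vanishes on $A$.

Let $H=F_0-\Psi_\sigma=(\chi-1)\Psi_\sigma-U$. The mean value inequality on unit discs gives

$$|H(z)|\le C\sigma^{-15}(1+|z|^2)\exp\{(v+\kappa)(|x|+1)^p+2\kappa|x|\}.\tag{B.6}$$

In part (b), the same argument with (B.5) bounds $|F_0(z)|$ by $\eta$ times the right side of (B.6) for $|y|\le1$. Replacing $F_0(z)$ by $(F_0(z)+\overline{F_0(\bar z)})/2$ preserves these bounds and zeros. We may therefore assume that $H$ is real on $\mathbb R$.

Let $j$ be a smooth probability density supported in $[-1,1]$. Put $j_\sigma(t)=\sigma^3j(\sigma^3t)$, and let $J_\sigma$ be its transform. For large $\sigma$, we have $|J_\sigma(z)|\le C\sigma^{12}(1+|z|)^{-4}e^{\kappa|x|}$. Therefore

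$$|H(z)J_\sigma(z)|\le C\sigma^{-3}(1+y^2)^{-1}e^{v_1|x|^p}.$$

Define $h_1$ by (A.8) with $HJ_\sigma$ in place of $H$. The integral is real and does not depend on $x\in\mathbb R$. Optimizing over $x$ gives

$$|h_1(t)|\le C\sigma^{-3}\inf_xe^{v_1|x|^p-xt}=C\sigma^{-3}\begin{cases}e^{-t^2/(4v_1)},&p=2,\\ \mathbf 1_{\{|t|\le v_1\}},&p=1.\end{cases}$$

Set $\nu=\psi_\sigma*j_\sigma+h_1$. Its transform is $F_0J_\sigma$, which vanishes at $0$ and $1$. The function $\psi_\sigma*j_\sigma-\psi_\sigma$ is supported in $[-2\kappa,2\kappa]$, and its $L^1$ norm is at most $\sigma^{-3}\|\psi_\sigma'\|_1\le C\sigma^{-2}$. Thus Lemma A.3 applies.

In that lemma, take $\lambda=\mathcal N(0,2v_1)$ for $p=2$ and $\lambda=\boldsymbol\delta_{v_1}+\boldsymbol\delta_{-v_1}$ for $p=1$. The resulting pairs satisfy

$$\sigma^{-1}e^{v_1|x|^p}\le M_\pm(x)\le Ce^{v_1|x|^p}\qquad(x\in\mathbb R).\tag{B.7}$$

**Membership in the class.** For $p=1$, the measures $Q_\pm$ are supported in $[-v_1,v_1]$. Both pairs therefore lie in $\mathcal P_{\varepsilon_0}$.

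For $p=2$, since $v_1<\rho$, (B.7) implies (B.1) for $|x|\ge x_0$, where $x_0>1$ is independent of $\sigma$. On $[-x_0,x_0]$, the second derivatives $M_\pm''(x)=\int t^2e^{xt}dQ_\pm$ tend uniformly to zero. Also $M_\pm(0)=M_\pm(1)=1$. For $x\in\mathcal O\cap[-x_0,x_0]$ and large $\sigma$, the remainder formula for linear interpolation gives some $\xi\in[-x_0,x_0]$ with

$$M_\pm(x)=1+\tfrac12M_\pm''(\xi)\,x(x-1)\le1+\rho x(x-1).$$

So (B.1) holds at every order, and both pairs lie in $\mathcal Z_\rho$.

**Agreement of the reports.** In part (a), the reports agree exactly because $F_0$ vanishes on $A$.

In part (b), we have $|F_0J_\sigma|\le C\eta\sigma^{-3}e^{v_1|x|^p}$ for $|y|\le1$. Schwarz's lemma on the unit discs about $0$ and $1$ then gives

$$|M_+(\alpha)-M_-(\alpha)|\le C\eta\sigma^{-3}\ell(\alpha)e^{v_1|\alpha|^p}\qquad(\alpha\in\mathcal O).$$

By (A.1) and (B.7), $|\mathsf D_+(\alpha)-\mathsf D_-(\alpha)|\le C\sigma^{-2}\eta\le\eta$ at every order.

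In both parts, Lemma A.3 now shows that the uncertainty is at least

$$\frac{\beta-3\kappa}{\sigma}=(\beta-3\kappa)(1-\kappa)\Big(\frac{\varrho-5\kappa}{n}\Big)^{1/p}$$

for all large $n$, uniformly in $A$. Letting $\kappa\downarrow0$ completes the proof. $\square$
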